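# Class Size Constraints, Recurrent Graphs, and Exact LP Relaxations of Noisy Supermodular Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In LP relaxations of MAP-MRF, a global constraint on class size is usually coupled only to single variables. We ask how many further marginalisation constraints make the relaxation exact. We consider two-state supermodular problems of bounded degree, arity and weights, with independent Gaussian noise of any fixed variance added to the unary weights, and a uniformly random class size. On planar graphs and on two-dimensional grids of bounded range, we prove that with probability $1-\delta$ a number independent of the problem size $N$ suffices and the original gap is $O(1/N)$. A certified optimum is therefore found in polynomial time with probability tending to one. The main tool is an inequality, valid on any bounded-degree graph, which controls the number of undecided variables by the escape probability of random walk. In contrast, for the Ising model on a large three-dimensional grid of side $2^j$ with a flat image and weak noise, the added constraints must typically involve $\Omega(N)$ variables.

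## 1. Introduction

Maximising a sum of supermodular interactions is tractable. Prescribing the number of variables in a given state makes it NP-hard, since it then contains minimum bisection. Werner [19] included this *class size constraint* in the LP relaxation as one global interaction. Coupling it to all other interactions is intractable, so he coupled it only to single variables.

This weak coupling did surprisingly well. In the segmentation of a noisy image in [19, Figure 2], sizes from 2000 to 9000 pixels were missed by at most 32. We ask how far such a relaxation is from an exact one in the hierarchy of [19]: how many marginalisation constraints (*pencils*) does the global interaction lack? Our answer has four parts.

**Which pencils matter (§3–4).** For any two-state supermodular problem, the variables left undecided by the relaxation form a *plateau*. No zero interactions improve the bound until the new pencils of the global interaction cover enough of this plateau. Pencils on a suitable window around it make the bound exact.

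Plateaus come from the minimum-norm base [12], and the sizes that split no plateau are known to be solvable [13, 15]. Mezuman et al. [14] proposed coupling a global interaction to a subgraph of small treewidth. Our window adapts the *core* used for random knapsack problems [5].

**Plateaus on recurrent graphs (§5).** Under Gaussian noise, we bound the fraction of variables in large plateaus by the square root of an average escape probability. The interactions may be arbitrary supermodular functions of bounded degree, arity and weight. The true image is arbitrary.

This is a form of the rounding of first-order transitions by random fields, proved by Aizenman and Wehr [3]. For the translation-invariant Ising model on $\mathbb Z^2$, the influence of the boundary decays at least polynomially for finite range [2] and exponentially for nearest neighbours [9, 1]. These rates are much better than ours. General spin systems on $\mathbb Z^2$ are treated in [8]. Our argument needs no lattice and applies, in particular, to all planar graphs of bounded degree.

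**Boundedly many pencils suffice (§6).** Suppose also that the true image is bounded and the class size is uniformly random. On these planar graphs, and on two-dimensional grids of bounded range, the number of missing pencils is then bounded in probability, uniformly in the size of the problem. We know of no earlier guarantee of this kind that holds at every noise level.

**Three dimensions (§7).** For a flat image with weak noise on a cubic grid whose side is a large power of two, one plateau typically contains almost all voxels. The proof adapts the methods of [11, 10] to a free boundary and to a whole interval of Lagrange multipliers at once.

For a vector $u$ and a set $S$ we write $u(S)=\sum_{v\in S}u_v$, and $\{u>\lambda\}$ stands for $\{v\mid u_v>\lambda\}$. Symbol $\triangle$ denotes symmetric difference, and $|\Lambda|$ is the Lebesgue measure of $\Lambda\subseteq\mathbb R$.

## 2. Problem formulation

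Let $V$ be a set of $N$ variables with states $0,1$. We identify a joint state with the set $S\subseteq V$ of variables in state 1. Let $E$ be a set of hyperedges $A\subsetneq V$ with $|A|\ge2$. Each carries a finite interaction $\theta_A=-c_A$, where $c_A$ is submodular and $c_A(\emptyset)=c_A(A)=0$. Any supermodular interaction has this form up to constant and unary terms. For $1\le n\le N$, our problem is

$$\max_{|S|=n}f(S),\qquad f(S)=h(S)-c(S),\qquad c(S)=\sum_{A\in E}c_A(S\cap A).\tag{1}$$

The unary interactions are $\theta_v(x_v)=h_vx_v$. The global interaction $\theta_V$ equals $0$ if $|S|=n$ and $-\infty$ otherwise.

### 2.1. Relaxations

A relaxation in the sense of [19] has a distribution $\mu_A$ on the joint states of each hyperedge and maximises the sum of the expected interactions. A *pencil* $(A,B,x_B)$, where $B\subset A$, requires $\mu_A$ and $\mu_B$ to give $x_B$ the same probability. We call $A$ and $B$ *coupled* if all their pencils are present. Any function of $x_B$ can then be moved between $\theta_A$ and $\theta_B$. After such moves, the sum of the maxima of all interactions is an upper bound on the LP optimum.

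In the *basic relaxation*, each hyperedge, including $V$, is coupled to each of its variables. Its optimum minus (1) is the *gap*. A *tightening* adds any zero interactions and any pencils. Its *reach* is the union of the sets $B$ with $|B|\ge2$ that occur in pencils $(V,B,x_B)$. If the reach has $K$ variables, the max-marginals of the global interaction can be computed by enumerating $2^K$ states and sorting.

We study $\kappa(n)$, *the smallest size of the reach of an exact tightening*.

### 2.2. Noise

The problem is *noisy* if $h=a+\sigma\xi$, where $\sigma>0$, the $\xi_v$ are independent standard normal variables, and $a$ and all $c_A$ are deterministic.

Let $G$ be a graph on $V$ and let $D\ge2$. The problem is *$(D,W)$-bounded on $G$* if:

- the degrees of $G$ are at most $D$;
- each $A\in E$ has at most $D$ variables and is connected in $G$;
- each variable lies in at most $D$ hyperedges of $E$;
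- $|c_A|\le W$ and $|a_v|\le W$ everywhere.

**Example.** In the segmentation experiment of [19], $G$ is the pixel grid and $c(S)$ is the number of edges leaving $S$. The weight $h_v$ is a difference of two squared errors, hence an affine function of the observed intensity. Any bounded true image with additive Gaussian noise gives a noisy bounded problem.

## 3. Levels and plateaus

### 3.1. The level vector

We first recall a standard construction [12]. Let $\mathcal B_A$ be the polytope of vectors $y$ supported on $A$ with $y(A)=0$ and $y(T)\le c_A(T)$ for all $T\subseteq A$. Choose $y_A\in\mathcal B_A$ to minimise the Euclidean norm of

$$u=h-\sum_{A\in E}y_A.\tag{2}$$

The *level vector* $u$ is $h$ minus its projection on a convex set. It is therefore unique and 1-Lipschitz in $h$. It can be computed with polynomially many arithmetic operations [12].

The sets $\{u>\lambda\}$ and $\{u\ge\lambda\}$ are *level sets*. The non-empty sets $\{u=\lambda\}$ are *plateaus*, and $U_v$ is the plateau containing $v$. Put

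$$r_A(S)=c_A(S\cap A)-y_A(S),\qquad r=\sum_{A\in E}r_A,$$

so that $f(S)=u(S)-r(S)$.

**Lemma 1.** *Each $r_A$ is non-negative, submodular, and zero on all level sets. A set $S$ maximises $f(S)-\lambda|S|$ if and only if $\{u>\lambda\}\subseteq S\subseteq\{u\ge\lambda\}$ and $r(S)=0$.*

*Proof.* Non-negativity and submodularity are immediate. For $y\in\mathcal B_A$ and any $\psi\in\mathbb R^V$,

$$\psi^\top y=\int_{-\infty}^{\infty}y(A\cap\{\psi>\lambda\})\,d\lambda.\tag{3}$$

Optimality in (2) says that $y_A$ maximises $u^\top y$ over $\mathcal B_A$. The greedy algorithm gives a point of $\mathcal B_A$ that is tight on the chain of sets $A\cap\{u>\lambda\}$. By (3), every maximiser is tight on this chain. The last claim follows from $f=u-r$. ∎

Given $n$, let $t$ be the $n$-th largest entry of $u$, and put

$$P=\{u>t\},\qquad U=\{u=t\},\qquad k=n-|P|,\qquad \beta=u(P)+kt.$$

Then $1\le k\le|U|$, and every $S$ with $|S|=n$ satisfies

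$$u(S)=\beta-\sum_{v\in S\triangle P}|u_v-t|.\tag{4}$$

If $n$ is uniform on $\{1,\dots,N\}$, then $U$ is distributed as $U_v$ for a uniform $v\in V$.

### 3.2. Fixed points of max-sum diffusion

A state is *active* if it maximises its transformed interaction. At a fixed point of max-sum diffusion, the active states are arc consistent [19, §5]. The next lemma shows that labellings read off such a fixed point miss $n$ by at most $|U|$.

**Lemma 2.** *At any fixed point of diffusion for the basic relaxation, every $S$ composed of active states of the variables satisfies $P\subseteq S\subseteq P\cup U$.*

*Proof.* Let $S_0\subseteq S_1$ be given by the lowest and the highest active states. The active joint states of a supermodular interaction form a lattice. By arc consistency, $S_0$ and $S_1$ are thus active in all non-global interactions.

On sets of size $n$, the transformed global interaction equals $d(S)$ plus a constant, for some vector $d$. By arc consistency, $S_0$ is the intersection and $S_1$ the union of its maximisers. Hence $S_0=\{d>\lambda\}$ and $S_1=\{d\ge\lambda\}$ for some $\lambda$. Moreover, either $|S_0|<n<|S_1|$ or $|S_0|=n=|S_1|$.

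Up to a constant, $f(S)-\lambda|S|$ is the sum of $d(S)-\lambda|S|$ and the transformed non-global interactions. So $S_0$ and $S_1$ are its least and greatest maximisers. By Lemma 1, $S_0=\{u>\lambda\}$ and $S_1=\{u\ge\lambda\}$. In the first case these sets are $P$ and $P\cup U$. In the second, both equal $P\cup U$. ∎

### 3.3. Dependence on the unary weights

**Lemma 3.** *Fix $v$ and all $h_w$ with $w\ne v$. There are numbers $p_w\le q_w$, not depending on $h_v$, such that*

$$u_w=\operatorname{median}(p_w,u_v,q_w)\qquad(w\ne v).$$

*The map $h_v\mapsto u_v$ is an increasing piecewise linear bijection of $\mathbb R$. For all but finitely many $h_v$, the derivative $\partial u_w/\partial h_v$ equals $1/|U_v|$ if $w\in U_v$ and $0$ otherwise.*

*Proof.* Let $p$ and $q$ be the level vectors of the supermodular functions $T\mapsto f(T)$ and $T\mapsto f(T\cup\{v\})-h_v$ on $V\setminus\{v\}$. Let $\lambda$ differ from all entries of $u,p,q$. By Lemma 1, the set $\{u>\lambda\}\setminus\{v\}$ equals $\{p>\lambda\}$ if $\lambda>u_v$, and $\{q>\lambda\}$ if $\lambda<u_v$. Thus

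$$\max(u_w,u_v)=\max(p_w,u_v),\qquad \min(u_w,u_v)=\min(q_w,u_v).$$

Since $u_v$ is continuous and $u_v-h_v$ is bounded, $u_v$ takes every real value. The two equalities cannot both hold when $q_w<u_v<p_w$. Hence $p_w\le q_w$, and the median formula follows.

From $u(V)=h(V)$ we get

$$h_v=u_v+\sum_{w\neq v}\big[\operatorname{median}(p_w,u_v,q_w)-h_w\big].$$

Unless $u_v$ is one of the numbers $p_w,q_w$, the right-hand side has slope $|U_v|$ in $u_v$. This gives the remaining claims. ∎

In a noisy problem, the density of $h_v$ is at most $1/\sigma$. Changing variables from $h_v$ to $u_v$ therefore gives

$$\Pr\big[u_v\in\Lambda,\ |U_v|\le K\big]\le\frac K\sigma\,\mathbb E|\Lambda|\tag{5}$$

for every random set $\Lambda\subseteq\mathbb R$ determined by the weights other than $h_v$.

**Lemma 4.** *In a noisy problem, almost surely there are no $\lambda$ and $S$ with $\{u>\lambda\}\subsetneq S\subsetneq\{u\ge\lambda\}$ and $r(S)=0$.*

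*Proof.* Otherwise some sets $S_0\subsetneq S\subsetneq S_1$ satisfy

$$\frac{f(S)-f(S_0)}{|S\setminus S_0|}=\frac{f(S_1)-f(S_0)}{|S_1\setminus S_0|}.$$

For each of the finitely many triples, this is a non-trivial affine equation in $h$. ∎

## 4. Which pencils are needed?

### 4.1. The plateau must be reached

**Theorem 1.** *The optimum of the basic relaxation is $\beta$. It remains $\beta$ in every tightening whose reach contains at most $\min(k,|U|-k)$ variables of $U$. In a noisy problem, almost surely*

$$\kappa(n)\ge\min(k,|U|-k)\qquad\text{for all }n.\tag{6}$$

*Proof.* Following (2), move the unary terms $y_A$ to $A$ and the unary terms $u$ to $V$. The unary interactions become zero, $\theta_A$ becomes $-r_A$, and $\theta_V$ becomes $u(S)$ on sets of size $n$. The resulting upper bound is $\beta$.

For the lower bound, let $\alpha=k/|U|$. Let $\nu$ choose $P\cup U$ with probability $\alpha$ and $P$ otherwise. Give every hyperedge other than $V$ its marginal under $\nu$. The expected value of $f$ is $\beta$.

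It remains to define $\mu_V$. Let $Y$ be the part of the reach in $U$. With probability $\alpha$, take $P\cup Y$ together with a uniform subset of $U\setminus Y$ of size $k-|Y|$. Otherwise, take $P$ together with a uniform subset of $U\setminus Y$ of size $k$. These subsets exist by assumption, and the result always has size $n$.

On the reach, $\mu_V$ agrees with $\nu$. A variable of $U\setminus Y$ is in state 1 with probability $(k-\alpha|Y|)/(|U|-|Y|)=\alpha$. So all pencils are satisfied.

If $k<|U|$, then (4) and Lemma 4 show that (1) is smaller than $\beta$, which gives (6). If $k=|U|$, then (6) is trivial. ∎

### 4.2. A window around the plateau suffices

For $g\ge0$, define the *window* $Z=Z(g)=\{v\mid |u_v-t|\le g\}$. The *window tightening* treats each $A\in E$ with $|A\cap Z|\ge2$ as follows. It adds $A\cap Z$ as a zero interaction, unless this hyperedge is already present. It then couples $A\cap Z$ to $V$, and also to $A$ if the two differ.

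The reach of this tightening lies in $Z$. In a bounded problem, it adds at most $2^{D+1}D|Z|$ pencils.

**Theorem 2.** *If $g$ is at least the gap, the window tightening is exact.*

*Proof.* Let $H=\{u>t+g\}$ and $\hat S=(S\cup H)\cap(H\cup Z)$. The function $r_A$ is non-negative, submodular, and zero on $H$ and on $H\cup Z$. Taking a union or an intersection with a zero of such a function cannot increase it. Hence $r_A(\hat S)\le r_A(S)$.

The value $r_A(\hat S)$ depends only on the states in $A\cap Z$, and it is zero if $|A\cap Z|\le1$. Start from the transformation in the proof of Theorem 1 and move $-r_A(\hat S)$ from $A$ to $V$. All non-global interactions still have maximum zero, so the bound is

$$\max_{|S|=n}\,[u(S)-r(\hat S)].\tag{7}$$

If $S=\hat S$, the bracket equals $f(S)$. Otherwise $S$ differs from $P$ outside $Z$. By (4), the bracket is then less than $\beta-g$, which is at most (1). ∎

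## 5. Plateaus on recurrent graphs

For a vertex $v$ of $G$ and an integer $K\ge1$, let

$$\operatorname{cap}_K(v)=\min_\tau\sum_{ww'\in G}\big(\tau(w)-\tau(w')\big)^2,\qquad \gamma_G(K)=\frac1N\sum_{v\in V}\operatorname{cap}_K(v).$$

The minimum is over functions $\tau\colon V\to[0,1]$ with $\tau(v)=1$ and at most $K$ non-zero values. By Dirichlet's principle, $\operatorname{cap}_K(v)/\deg v$ is the probability that random walk from $v$ leaves an optimally chosen set of at most $K$ vertices before it returns. A connected graph is recurrent exactly when $\operatorname{cap}_K(v)\to0$ as $K\to\infty$.

**Theorem 3.** *Let a noisy problem be $(D,W)$-bounded on $G$, and let $n$ be uniform on $\{1,\dots,N\}$. Then*

$$\Pr\big[\,|U|\ge2K\,\big]\le\frac{DW}{\sigma}\sqrt{2D\,\gamma_G(K)}.$$

*The bound on $a$ is not needed.*

*Proof.* Let $\tau_v$ attain $\operatorname{cap}_K(v)$, and consider the Gaussian field $\psi=\sum_v\xi_v\tau_v$. We estimate $\mathbb E[\psi^\top(h-u)]$ in two ways.

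The vector $h-u$ is bounded and Lipschitz in $\xi$. Gaussian integration by parts and Lemma 3 give

$$\mathbb E\big[\xi_v\,\tau_v^\top(h-u)\big]=\sigma\,\mathbb E\Big[1-\frac1{|U_v|}\sum_{w\in U_v}\tau_v(w)\Big].$$

The bracket on the right is non-negative, and it is at least $1/2$ when $|U_v|\ge2K$. Summing over $v$ yields

$$\mathbb E[\psi^\top(h-u)]\ge\frac{\sigma N}2\Pr\big[\,|U|\ge2K\,\big].\tag{8}$$

On the other hand, (3) gives $\psi^\top y_A\le W(\max_A\psi-\min_A\psi)$. Each $A$ is connected in $G$, and each edge of $G$ lies in at most $D$ hyperedges. Therefore

$$\psi^\top(h-u)\le DW\sum_{ww'\in G}|\psi_w-\psi_{w'}|.$$

There are at most $DN/2$ edges, and independence of the $\xi_v$ gives $\sum_{ww'}\mathbb E(\psi_w-\psi_{w'})^2=N\gamma_G(K)$. By the Cauchy–Schwarz inequality,

$$\mathbb E[\psi^\top(h-u)]\le DWN\sqrt{D\gamma_G(K)/2}.\tag{9}$$

Comparing (8) and (9) proves the theorem. ∎

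The first estimate extends the calculation of the degrees of freedom of the fused lasso [16]. The second sets noise against a flow of limited size, an idea familiar from optimal matching [4] and random interfaces [18].

## 6. Exactness with boundedly many pencils

In this section, $n$ is uniform on $\{1,\dots,N\}$ and independent of the noise. The constants $C,C_1,C_2,C_3$ depend only on $D,W,\sigma$.

Call an instance *$K$-good* if its gap $g$ satisfies $g\le K/N$ and $|Z(g)|\le K$. By Theorem 2, $\kappa(n)\le K$ for such an instance, and $O(K)$ added pencils make the relaxation exact. By Lemma 2, basic diffusion misses $n$ by at most $K$.

### 6.1. From small plateaus to small windows

The following theorem holds on every graph $G$.

**Theorem 4.** *For a noisy $(D,W)$-bounded problem and any $K\ge2$, the probability that $|U|\le K$ but the instance is not $K^C$-good is at most $C/K$.*

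*Proof.* We complete $P$ to size $n$ by adding isolated variables whose levels lie just below $t$. It suffices to fix $v$ and bound the probability that $|U_v|\le K$ but some $n$ with $U=U_v$ fails.

Call two variables *neighbours* if they share a hyperedge of $E$. A closed neighbourhood has at most $D^2$ variables. Greedily choose a set $M$ of at least $N/D^4-1$ variables whose closed neighbourhoods are disjoint and avoid $v$. For $0<\eta\le1$, call $w\in M$ *spare at $\lambda$* if

$$h_w-c(\{w\})\in[\lambda-\eta,\lambda),\qquad h_{w'}<\lambda-1-DW\ \text{ for all neighbours }w'\text{ of }w.$$

The entries of each $y_A$ lie in $[-W,W]$, so these neighbours have $u_{w'}<\lambda-1$. Also $u_w\ge h_w-c(\{w\})\ge\lambda-1$. Thus $w$ has the strictly highest level in each of its hyperedges, and Lemma 1 gives $u_w=h_w-c(\{w\})$.

Suppose that $|U|\le K$ and that at least $K$ variables are spare at $t$. Add $k$ of them to $P$. The resulting set agrees with a level set on every hyperedge, so its value of $r$ is zero. By (4), the gap is at most $K\eta$.

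Choose $R=C_1\sqrt{\log K}$ so that $\Pr[|u_v|>R]\le1/K$. For fixed $|\lambda|\le R$, the variables of $M$ are spare independently. Each is spare with probability at least $\eta K^{-C_2}$, since this involves at most $D^2$ independent Gaussian variables and thresholds of size $O(R)$. Put $\eta=K^{C_3}/N$, with $C_3$ large.

First let $N\ge K^{C_3}$. Then $\eta\le1$, and the expected number of spare variables is at least $K^3$. By Chebyshev's inequality, there are fewer than $K$ with probability at most $4/K^3$. Define two sets of bad levels:

- $\Lambda_1$ consists of the $\lambda\in[-R,R]$ with fewer than $K$ spare variables. We have $\mathbb E|\Lambda_1|\le8R/K^3$.
- $\Lambda_2$ consists of the $\lambda$ that are within $K\eta$ of more than $K^{C_3+3}$ of the $2(N-1)$ numbers $p_w,q_w$ of Lemma 3. Integrating this count over $\lambda$ gives $|\Lambda_2|\le4NK\eta/K^{C_3+3}=4/K^2$.

Neither set depends on $h_v$. By (5), the probability that $|U_v|\le K$ and that $u_v$ is bad or outside $[-R,R]$ is at most $C/K$.

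In the remaining cases with $|U_v|\le K$, the gap is at most $K^{C_3+1}/N$. Every $w\notin U_v$ has $u_w\in\{p_w,q_w\}$, so the window has at most $K+K^{C_3+3}$ variables.

Finally, let $N<K^{C_3}$. Since $r_A\le2W$, the gap is at most $2DWN$. The instance is then always $K^C$-good, provided $C$ is large enough. ∎

### 6.2. Planar graphs and images

**Theorem 5.** *Fix $D$, $W$ and $\sigma>0$, and consider noisy problems that are $(D,W)$-bounded on $G$, with $n$ uniformly random.*

*(a) There is a function $\varepsilon(K)\to0$ such that, for every planar $G$, the instance is $K$-good with probability at least $1-\varepsilon(K)$.*

*(b) If $V\subset\mathbb Z^2$ and the edges of $G$ have length at most $D$, the same holds with $\varepsilon(K)=C/\sqrt{\log K}$, whether or not $G$ is planar.*

*Proof.* By Theorems 3 and 4, the instance fails to be $(2L)^C$-good with probability $O(\sqrt{\gamma_G(L)}+1/L)$. It remains to bound $\gamma_G(L)$.

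For (a), we use the theorem of Benjamini and Schramm [6]: every local limit of finite planar graphs with bounded degrees and uniformly random roots is almost surely recurrent. Suppose planar graphs $G_i$ of degree at most $D$ had $\gamma_{G_i}(i)\ge\delta>0$ for all $i$. Pass to a locally convergent subsequence.

The quantity $\operatorname{cap}_L(v)$ is at most $D$ and is non-increasing in $L$. It depends only on a ball of radius $L+1$, because $\tau$ may be taken with connected support. So the root $o$ of the limit has $\mathbb E\operatorname{cap}_L(o)\ge\delta$ for every $L$. This contradicts recurrence. Hence $\sup_G\gamma_G(L)\to0$.

For (b), let $L$ be large, put $\rho=\sqrt L/2$, and take

$$\tau(w)=\max\Big(0,\ 1-\frac{\log(1+\|w-v\|_\infty)}{\log\rho}\Big).$$

Its support has at most $L$ points. There are $O(1+i)$ edges at distance $i\le\rho$ from $v$, and each contributes $O((1+i)^{-2}\log^{-2}\rho)$. Thus $\gamma_G(L)=O(1/\log L)$. ∎

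This gives an algorithm. Compute $u$, take the largest window with at most $\log_2N$ variables, and evaluate (7) by enumeration and sorting. Expression (7) is an upper bound on (1) for every window, so a maximiser with $S=\hat S$ is a certified optimum. The algorithm uses polynomially many arithmetic operations and succeeds whenever the instance is $(\log_2N)$-good. In both cases of Theorem 5, its success probability tends to one as $N\to\infty$, uniformly over the true image and the interactions.

**Remarks.** The noise is essential. For the Ising model on a grid with $h=0$ we have $U=V$, and the gap is positive for $n<N$. Theorem 1 then gives $\kappa(n)\ge\min(n,N-n)$.

Theorem 5 covers most class sizes, and we do not prove it for each fixed $n$. Its constants are poor when $\sigma$ is small. It concerns the optimum of the tightened LP, which (7) attains; we do not claim that diffusion finds this optimum.

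## 7. Three dimensions

Let $V=\{1,\dots,m\}^3$ with $m=2^j$, and let $h=\sigma\xi$. Let $c(S)=|\partial S|$, where $\partial S$ is the set of nearest-neighbour edges between $S$ and $V\setminus S$.

**Theorem 6.** *For every $0<\delta<1$ there is $\sigma_0>0$ with the following property. For each $0<\sigma\le\sigma_0$ and all large enough $j$, with probability at least $1-\delta$, one plateau has at least $(1-\delta)N$ voxels and*

$$\kappa(n)\ge\min(n,N-n)-\delta N\qquad\text{for all }n.$$

### 7.1. Droplets

A *droplet* is a set $Q$ with $0<|Q|\le N/2$ such that both $Q$ and $V\setminus Q$ are connected. It is a *droplet of $S$* if $\partial Q\subseteq\partial S$. We use three facts.

1. If $Q$ contains at most half of a cube, at least $|Q|^{2/3}$ edges of the cube leave $Q$ [7].
2. For a droplet $Q$, the set $\partial Q$ is connected, where two edges are adjacent if they lie on a common unit square. This holds because $\partial Q$ is a minimal cut and the unit squares generate the cycle space [17].
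3. If $T\subseteq S$ and $T'\subseteq V\setminus S$ are non-empty and connected, some droplet of $S$ contains $T$ or $T'$. To see this, delete the component of $S$ containing $T$ and let $Y$ be the remaining component containing $T'$. The smaller of $Y$ and $V\setminus Y$ is such a droplet.

Following Ding and Zhuang [10], we flip the noise together with the states. Let $\xi^Q$ be $\xi$ with its signs reversed on $Q$. Let $s_v=1$ on $S$ and $s_v=-1$ elsewhere, and put

$$F_\lambda(\xi)=\max_S\Big[\tfrac12\sum_v(\sigma\xi_v-\lambda)s_v-|\partial S|\Big],\qquad X_Q(\lambda)=F_\lambda(\xi^Q)-F_\lambda(\xi).$$

By Lemma 1, the maximum is attained by $S=\{u>\lambda\}$. Let $Q$ be a droplet of this set, and let $|\lambda|\le\lambda_0=1/(2m)$. Fact 1 gives $|Q|\le m|\partial Q|$. Using $S\triangle Q$ as a candidate in $F_\lambda(\xi^Q)$, we obtain

$$X_Q(\lambda)\ge|\partial Q|-|\lambda||Q|\ge|\partial Q|/2.\tag{10}$$

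The next lemma shows that this is unlikely. Its proof is the coarse graining of Fisher, Fröhlich and Spencer [11]. Here $c_0>0$ and $C$ denote absolute constants.

**Lemma 5.** *Let $\sigma$ be below a suitable absolute constant, and fix $\lambda$, $v$ and $b\ge1$. The probability that some droplet $Q\ni v$ with $|\partial Q|=b$ has $X_Q(\lambda)\ge b/4$ is at most $\exp(-c_0b^{1/3}/\sigma^2)$.*

*Proof.* For any sets $Q,Q'$, condition on the noise outside $Q\triangle Q'$. Then $X_Q-X_{Q'}$ is an odd function of the remaining noise, with partial derivatives bounded by $\sigma$. Gaussian concentration gives, for $z>0$,

$$\Pr[X_Q-X_{Q'}\ge z]\le\exp\Big(-\frac{z^2}{2\sigma^2|Q\triangle Q'|}\Big).\tag{11}$$

Let $Q_\ell$ be the union of the dyadic blocks of side $2^\ell$ that have more than half of their voxels in $Q$. Let $\ell^*$ be the least $\ell$ with $4^\ell\ge2b$ or $\ell=j$. We have $Q_0=Q$ and $4^{\ell^*}<8b$. Since $|Q|\le\min(b^{3/2},N/2)$, also $Q_{\ell^*}=\emptyset$. Fact 1, applied in each block, gives $|Q\triangle Q_\ell|\le2^\ell b$. Hence

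$$|Q_\ell\triangle Q_{\ell+1}|\le3\cdot2^\ell b.\tag{12}$$

We count the possible sets $Q_\ell$ for $\ell\le\ell^*$. Call two adjacent blocks a *boundary pair* if exactly one of them lies in $Q_\ell$. Such a pair contains at least $4^\ell/3$ edges of $\partial Q$. This follows from Fact 1 if the density of $Q$ in one of the blocks lies in $[1/4,3/4]$. Otherwise the densities are above $3/4$ and below $1/4$, and at least half of the $4^\ell$ lines through both blocks contain such an edge. An edge lies in at most six pairs, so there are at most $18b/4^\ell$ boundary pairs. They determine $Q_\ell$ up to complement.

By Fact 2, a walk of fewer than $2b$ steps visits all of $\partial Q$. Record its position every $4^\ell$ steps, which gives at most $10b/4^\ell$ records. The first record is within distance $b^{3/2}$ of $v$. Each later one has at most $C64^\ell$ choices. Given the records, the boundary pairs belong to a set of at most $C8^\ell b/4^\ell$ candidates. The number of possible $Q_\ell$ is thus at most

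$$Cb^5\exp\big(C(\ell+1)b/4^\ell\big).\tag{13}$$

If $X_Q\ge b/4$, then $X_{Q_\ell}-X_{Q_{\ell+1}}\ge b/(8(\ell+1)^2)$ for some $\ell<\ell^*$. By (11) and (12), for a given pair of sets this has probability at most

$$\exp\Big(-\frac{b}{384\,\sigma^2\,2^\ell(\ell+1)^4}\Big).$$

Because $4^\ell<8b$, the quantity $b/(2^\ell(\ell+1)^4)$ is at least a constant multiple of both $b^{1/3}$ and $(\ell+1)b/4^\ell$. For small $\sigma$, a union bound over $\ell$ and over the pairs of sets counted by (13) proves the lemma. ∎

### 7.2. The giant plateau

*Proof of Theorem 6.* Put $\varepsilon=\delta/4$. Take $\sigma_0$ so small that Lemma 5 applies and $\sum_{b\ge1}\exp(-c_0b^{1/3}/\sigma_0^2)\le\varepsilon^2$.

First we show that most levels are close to zero. Let $S=\{u>\lambda\}$ with $\lambda=\pm\lambda_0$. By (10) and Lemma 5, a given voxel lies in a droplet of $S$ with probability at most $\varepsilon^2$. By Fact 3, the voxels in no droplet all have the same state. So with probability at least $1-2\varepsilon$, both choices of $\lambda$ give $\min(|S|,N-|S|)\le\varepsilon N$.

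The sum $\sum_v\operatorname{median}(-\lambda_0,u_v,\lambda_0)$ is an odd, $\sigma\sqrt N$-Lipschitz function of $\xi$. It has mean zero and variance at most $\sigma^2m^3$. With probability $1-o(1)$, its absolute value is therefore below $\lambda_0N/2=m^2/4$. This excludes both $|\{u>\lambda_0\}|\ge(1-\varepsilon)N$ and $|\{u>-\lambda_0\}|\le\varepsilon N$. Hence at least $(1-2\varepsilon)N$ voxels have $|u_v|\le\lambda_0$.

Next, call a plateau *large* if it has more than $\sqrt m$ voxels. By (5),

$$\Pr\big[\,|u_v|\le\lambda_0,\ U_v\text{ is not large}\,\big]\le\frac1{\sigma\sqrt m}.$$

So with probability $1-o(1)$, at most $\varepsilon N$ of these voxels lie outside large plateaus.

Finally, we show that only one large plateau has its level in $[-\lambda_0,\lambda_0]$. Plateaus are almost surely connected. Indeed, if one splits into non-adjacent parts $T,T'$ and $S_0$ is the level set above it, then $r(S_0\cup T)+r(S_0\cup T')=0$, contrary to Lemma 4.

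Suppose two large plateaus have levels $\lambda<\lambda'$ in this interval. By Fact 3, the set $\{u>\lambda\}$ has a droplet $Q$ containing one of them, so $b=|\partial Q|>m^{1/3}$. The function $X_Q$ is $N$-Lipschitz in $\lambda$. By (10), it is at least $b/2-1\ge b/4$ at the nearest multiple of $1/N$. There are at most $N$ such multiples and $N$ voxels. By Lemma 5, the probability of this event is at most

$$N^2\sum_{b>m^{1/3}}\exp(-c_0b^{1/3}/\sigma^2)=o(1).$$

With probability at least $1-2\varepsilon-o(1)$, one plateau thus has at least $(1-3\varepsilon)N$ voxels. If $\min(n,N-n)>\delta N$, this plateau is $U$. Then $k\ge n-\delta N$ and $|U|-k\ge N-n-\delta N$, so (6) completes the proof. ∎
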